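\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cr}{C^\star_{\mathrm r}}
\newcommand{\dn}{d^{\mathsf n}}
\newcommand{\oQ}{\overline Q}
\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\NGap}{NashGap}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{Minimax-Optimal Offline Learning of Robust Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

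\begin{document}
\maketitle

\begin{abstract}
Agents trained on logged data must cope both with incomplete coverage and with a deployment environment that differs from the logged one. We study this problem in tabular robust two-player zero-sum Markov games (RTZMGs) with $S$ states, $A$ and $B$ actions, horizon $H$, and total-variation radii $\sigma^+,\sigma^-$. Put $L=\min\{H,1/\min(\sigma^+,\sigma^-)\}$. We give a polynomial-time algorithm that reaches accuracy $\varepsilon$ from $\widetilde O(\Cr H^3LS(A+B)/\varepsilon^2)$ transitions, where $\Cr$ is the robust unilateral clipped concentrability. This improves the bound of Li et al.\ (2025) by a factor between $H$ and $H^2$ and removes its burn-in cost. A lower bound matches it up to one logarithm for accuracies up to order $H$, provided the smaller radius is bounded away from one. For general-sum games we obtain the same dependence on the horizon and the radii. We also show that under unilateral coverage the sample size must grow exponentially with the number of players.
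\end{abstract}

\section{Introduction}
Offline multi-agent reinforcement learning (MARL) builds policies from a fixed record of past play. The record may omit most joint actions, and the dynamics may change before the policies are deployed. Robust Markov games model the second difficulty by letting the transition kernel vary in a neighborhood of the nominal one. RTZMGs are their basic competitive instance.

\emph{The price of a long horizon in offline RTZMGs has remained open.} The best guarantee we know is that of RTZ-VI-LCB, due to Li, Zheng, Ni, Shan, Zhang and Li \cite[Theorem~4.2]{src}. It requires $\widetilde O(\Cr H^4S(A+B)f/\varepsilon^2)$ transitions, where $f$ is the minimum of $H$ and the values at $\sigma=\sigma^\pm$ of
\[
\frac{H\sigma-1+(1-\sigma)^H}{\sigma^2}=\sum_{j=1}^{H-1}\sum_{k=0}^{j-1}(1-\sigma)^k\ \ge\ H-1 .
\]
That guarantee is therefore of order $H^5$ at every radius, while the lower bound stated in \cite{src} is of order $H^3L$. It also needs a burn-in proportional to $1/d_{\min}$, where $d_{\min}$ is the smallest positive visitation probability of the data. One rarely played, irrelevant action can make this cost arbitrarily large. We are led to ask:
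\begin{quote}\centering
\emph{What is the minimax sample complexity of offline RTZMGs,\\ and can it be attained without a burn-in?}
\end{quote}

\subsection{Contribution}
We answer the question with \emph{RTZ-VI-RC}, a robust value iteration with range clipping. Robust value functions have span at most $L$, but confidence penalties at poorly covered states destroy this property. RTZ-VI-RC restores it by clipping each penalized backup to an interval that contains every possible robust backup. Table~\ref{tab} summarizes the comparison.

\textbf{(i) Optimal upper bound.} RTZ-VI-RC needs $\widetilde O(\Cr H^3LS(A+B)/\varepsilon^2)$ transitions, for all radii and all $\varepsilon$ (Theorem~\ref{thm:up}).

\textbf{(ii) Lower bound for all accuracies.} This rate is stated as a lower bound in \cite{src} for $\varepsilon\lesssim1/H$ or $\varepsilon\le1$, depending on the radii. We prove it by a different construction for all $\varepsilon\lesssim H$ (Theorem~\ref{thm:low}).

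\textbf{(iii) General-sum games.} With $m$ players, put $D=\max_i\prod_{j\ne i}A_j$. We learn a robust Nash equilibrium (NE) from $\widetilde O(C_\tau H^3LS(D+1/\tau)/\varepsilon^2)$ transitions, where $C_\tau$ is the unilateral coefficient clipped at level $\tau$ (Theorem~\ref{thm:mup}).

\textbf{(iv) Barriers in general-sum games.} Neither the factor $D$ nor the term $S/\tau$ can be removed (Theorem~\ref{thm:mlow}). Thus the curse of multiagency is unavoidable under unilateral coverage.

\begin{table}[t]\centering
\caption{Transitions needed in offline RTZMGs, omitting logarithms. The first row is as reported in \cite{src} and uses a different coefficient.}\label{tab}
\begin{tabular}{lcc}\toprule
Algorithm & Sample complexity & Burn-in\\\midrule
$\mathrm{P^2M^2PO}$ \cite{blanchet} & $C_{\mathrm r}H^5S^2AB/\varepsilon^2$ & \\
RTZ-VI-LCB \cite{src} & $\Cr H^5S(A+B)/\varepsilon^2$ & $H^3S(A+B)/d_{\min}$\\
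\textbf{RTZ-VI-RC} (Theorem~\ref{thm:up}) & $\Cr H^3LS(A+B)/\varepsilon^2$ & none\\
Lower bound (\cite{src}; Theorem~\ref{thm:low}) & $\Cr H^3LS(A+B)/\varepsilon^2$ & \\\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Offline learning in standard Markov games.}
Cui and Du \cite{cd1} identified unilateral coverage as the appropriate assumption. Yan et al.\ \cite{yan} found the optimal rate for discounted zero-sum games. As in \cite{src}, we use their idea of a deterministic response to obtain $A+B$ in place of $AB$. Minimizing a surrogate for the general-sum gap is due to \cite{cd2}, and a version based on confidence sets appears in \cite{zbj}.

\paragraph{Robust MARL.}
Offline guarantees were given in \cite{blanchet,src}. With a generative model, the factor $H^3L$ was obtained for total variation (TV) in \cite{shi24} and for contamination sets in \cite{jiao}. Wang \cite{wang} showed that adaptive queries avoid the joint action space when learning robust coarse correlated equilibria. He also pointed to the nonlinearity of the TV backup as the main obstacle. Our exponential lower bound exploits this nonlinearity through the moment-matching method of \cite{lns,cai}.

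\paragraph{Single-agent RL.}
Offline robust MDPs are treated in \cite{shichi,wsz,liuxu}. The span bound for true robust values appears in \cite{shi23,shi24,liuxu}. The closest precedent for our clipping is the online algorithm of \cite{lu}, which truncates at $\min\{H,1/\sigma\}$ under the assumption that the minimal value vanishes. We need no such assumption. Subsampling and clipped concentrability come from \cite{li24}, and the total-variance argument goes back to \cite{azar}.

\section{Problem Formulation}
The game has state space $\mathcal S$, action spaces $\mathcal A,\mathcal B$, and horizon $H$. We call $x=(s,a,b)$ a \emph{cell}. At step $h$ it has a deterministic reward $r_h(x)\in[0,1]$ and a nominal transition row $P^0_{h,x}\in\Delta(\mathcal S)$. The max-player and the min-player use Markov policies $\mu$ and $\nu$. We write $\spn(V)=\max V-\min V$, and $V(\varrho)=\E_{s\sim\varrho}V(s)$ for the initial distribution $\varrho$. Under a kernel $P$ and $s_1\sim\varrho$, the law of the cell at step $h$ is $d_h^{\mu,\nu,P}$.

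\paragraph{Uncertainty sets.}
For $\sigma\in[0,1]$ let $\U^\sigma(p)=\{q\in\Delta(\mathcal S):\frac12\|q-p\|_1\le\sigma\}$, and let $\U^\sigma(P^0)=\prod_{h,x}\U^\sigma(P^0_{h,x})$. A \emph{backup of radius $\sigma$} is one of the two maps
\[
\Phi^\downarrow_\sigma(p,V)=\min_{q\in\U^\sigma(p)}qV,\qquad \Phi^\uparrow_\sigma(p,V)=\max_{q\in\U^\sigma(p)}qV .
\]
Both are monotone in $V$ and commute with adding a constant. Put $L_\sigma=\min\{H,1/\sigma\}$, with $L_0=H$.

\paragraph{Offline dataset.}
We observe $K\ge2$ independent episodes, including their rewards, so there are $T=KH$ transitions. They are generated under $P^0$ by an unknown Markov behavior policy from an initial law $\varrho^{\mathsf n}$. The law of the cell at step $h$ of an episode is $\dn_h$.

\paragraph{Robust value functions.}
For a backup $\Phi$, set $V_{H+1}^{\mu,\nu,\Phi}=0$ and
\begin{equation}\label{eq:bell}
V_h^{\mu,\nu,\Phi}(s)=\E_{a\sim\mu_h(s),\,b\sim\nu_h(s)}\big[r_h(x)+\Phi(P^0_{h,x},V_{h+1}^{\mu,\nu,\Phi})\big].
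\end{equation}
This is the smallest or largest expected return over $\U^\sigma(P^0)$ \cite{iyengar}. Fix backups $\Phi^+,\Phi^-$ of radii $\sigma^+,\sigma^-$, so that $L=\max\{L_{\sigma^+},L_{\sigma^-}\}$. Define
\[
V_h^{\star,\nu,+}=\max_\mu V_h^{\mu,\nu,\Phi^+},\qquad V_h^{\mu,\star,-}=\min_\nu V_h^{\mu,\nu,\Phi^-}.
\]
By monotonicity, these satisfy \eqref{eq:bell} with a maximum over $a$ or a minimum over $b$. Backward induction and the minimax theorem give a policy $\nu^\star$ minimizing the first and a policy $\mu^\star$ maximizing the second, at every $(h,s)$. Such a pair is called a robust NE in \cite{src}.

\paragraph{Goal.}
We seek policies with a small value of
\begin{equation}\label{eq:gap}
\Gap(\mu,\nu)=\max\big\{V_1^{\star,\nu,+}(\varrho)-V_1^{\star,\nu^\star,+}(\varrho),\ V_1^{\mu^\star,\star,-}(\varrho)-V_1^{\mu,\star,-}(\varrho)\big\}.
\end{equation}
The criterion of \cite{src} is the case $\Phi^+=\Phi^\downarrow_{\sigma^+}$, $\Phi^-=\Phi^\uparrow_{\sigma^-}$. With the opposite directions, each policy is judged against a hostile opponent and a hostile environment. Our two-player results hold for all four choices of directions.

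\section{Algorithm Design}
Fix $\delta\in(0,1)$ and put $\iota=\log(2mK^2H/\delta)$. Here $m$ is the number of players, so $m=2$ for an RTZMG.

\subsection{Building the Empirical Nominal Model}\label{sec:model}
We use a cell-wise form of the subsampling of \cite{li24}. Take two disjoint groups of $\lfloor K/2\rfloor$ episodes, called auxiliary and main. Let $N_h^{\mathsf a}(x)$ and $N_h^{\mathsf m}(x)$ be their visit counts, and set
\[
n_h(x)=\lfloor N_h^{\mathsf a}(x)/4\rfloor\,\ind\{N_h^{\mathsf a}(x)\ge48\iota\}.
\]
If some $n_h(x)$ exceeds $N_h^{\mathsf m}(x)$, abort and return arbitrary policies. Call a cell \emph{sampled} at step $h$ if $n_h(x)>0$. In that case $12\le n_h(x)\le K/8$ and $r_h(x)$ is known. Let $\widehat P_{h,x}$ be the empirical law of the successors in its first $n_h(x)$ main visits. At most $K$ cells are sampled at each step.

\begin{lemma}\label{lem:count}
With probability at least $1-\delta/2$, the procedure does not abort and, with $t/0=\infty$,
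\begin{equation}\label{eq:count}
\min\Big\{1,\frac{t}{n_h(x)}\Big\}\le\frac{288\,t}{K\dn_h(x)}\qquad\text{for all }h,\ x\text{ and }t\ge\iota .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:count}.

\subsection{Robust Value Iteration with Range Clipping}
\paragraph{Range of a backup.}
The ball $\U^\sigma(p)$ contains $(1-\sigma)p+\sigma q$ for every distribution $q$. Hence, for every $p$,
\[
\Phi(p,V)\in[\lo(V),\hi(V)]:=
\begin{cases}[\min V,\ \max V-\sigma\spn(V)],&\Phi=\Phi_\sigma^\downarrow,\\
[\min V+\sigma\spn(V),\ \max V],&\Phi=\Phi_\sigma^\uparrow.\end{cases}
\]
This interval has length $(1-\sigma)\spn(V)$.

\paragraph{Penalty term.}
For a sampled cell, let $\widehat v_{h,x}(V)^2=\frac{n_h(x)}{n_h(x)-1}\Var_{\widehat P_{h,x}}(V)$. For a level $t\ge\iota$, put
\[
\beta_h(x;V,t)=\widehat v_{h,x}(V)\sqrt{\frac{2t}{n_h(x)}}+\frac{10L_\sigma t}{n_h(x)} .
\]
The clipped upper and lower estimates are
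\begin{align*}
\oQ_h(x;V,t)&=r_h(x)+\min\{\Phi(\widehat P_{h,x},V)+\beta_h(x;V,t),\ \hi(V)\},\\
\uQ_h(x;V,t)&=r_h(x)+\max\{\Phi(\widehat P_{h,x},V)-\beta_h(x;V,t),\ \lo(V)\}.
\end{align*}
For an unsampled cell, set $\oQ_h(x;V,t)=1+\hi(V)$ and $\uQ_h(x;V,t)=\lo(V)$.

\paragraph{Policy estimation (RTZ-VI-RC).}
Start from $\oV_{H+1}=\uV_{H+1}=0$. For $h=H,\dots,1$ and each state $s$:
\begin{enumerate}
\item Using $\Phi^+$, form the matrix $\oQ_h((s,\cdot,\cdot);\oV_{h+1},\iota)$. Let $\oV_h(s)$ be its game value and $\widehat\nu_h(s)$ an optimal strategy of the min-player.
\item Using $\Phi^-$, form the matrix $\uQ_h((s,\cdot,\cdot);\uV_{h+1},\iota)$. Let $\uV_h(s)$ be its game value and $\widehat\mu_h(s)$ an optimal strategy of the max-player.
\end{enumerate}
Return $(\widehat\mu,\widehat\nu)$. Backups and matrix games are linear programs, so the running time is polynomial.

\section{Performance Guarantees}
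\begin{definition}[Robust unilateral clipped concentrability \cite{src}]\label{def:C}
$\Cr$ is the least $C\in[0,\infty]$ such that
\[
\min\Big\{d(x),\frac1{S(A+B)}\Big\}\le C\,\dn_h(x)
\]
for all $h,x$, every $d=d_h^{\mu,\nu^\star,P}$ with arbitrary $\mu$ and $P\in\U^{\sigma^+}(P^0)$, and every $d=d_h^{\mu^\star,\nu,P}$ with arbitrary $\nu$ and $P\in\U^{\sigma^-}(P^0)$.
\end{definition}
We pair the radii with the deviations as in the proof of \cite[Appendix~D.2]{src}. The definition displayed in that paper interchanges the two radii, which makes no difference when they are equal.

\begin{theorem}[Upper bound for RTZ-VI-RC]\label{thm:up}
For all $\sigma^+,\sigma^-\in[0,1]$, $K\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gap(\widehat\mu,\widehat\nu)\le456\,H\sqrt{\frac{\Cr S(A+B)\,L\,\log(4K^2H/\delta)}{K}} .
\]
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:up}, never uses the optimality of $(\mu^\star,\nu^\star)$. The theorem holds for any reference pair used in both \eqref{eq:gap} and Definition~\ref{def:C}.
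\end{remark}

Below, $c>0$ denotes an absolute constant. The next result is proved in Appendix~\ref{app:low}.

\begin{theorem}[Lower bound for RTZMGs]\label{thm:low}
Let $S,A,B,H\ge2$, $c_0\in(0,1]$, $\min\{\sigma^+,\sigma^-\}\le1-c_0$ and $C\ge64/c_0$. For every $K$ and every estimator, there are a game and a product behavior policy with $\Cr\le C$ for which
\[
\Prob\Big(\Gap(\widehat\mu,\widehat\nu)\ge c\,c_0^2H\min\Big\{1,\sqrt{CS(A+B)L/K}\Big\}\Big)\ge\frac14 .
\]
\end{theorem}

We draw two consequences.

(i) Theorem~\ref{thm:up} gives accuracy $\varepsilon$ from $T=\widetilde O(\Cr H^3LS(A+B)/\varepsilon^2)$ transitions, with no dependence on $d_{\min}$. The gain over \cite[Theorem~4.2]{src} is $H^2/L$. It equals $H$ for small radii and is of order $H^2$ for constant radii.

(ii) Under the conditions of Theorem~\ref{thm:low} with $c_0$ fixed, this rate is optimal up to one logarithm, jointly in $\Cr,S,A,B,H,\sigma^\pm$ and $\varepsilon<cc_0^2H$.

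\paragraph{General-sum games.}
Now let player $i\in[m]$, $m\ge2$, have $A_i$ actions, rewards $r_{i,h}\in[0,1]$, and backup $\Phi^\downarrow_{\sigma_i}$. Cells are $x=(s,\bm a)$. The value $V^\pi_{i,h}$ of a product policy $\pi$ is defined as in \eqref{eq:bell}. Put
\[
\NGap(\pi)=\max_i\max_{\pi_i'}\big[V_{i,1}^{\pi_i',\pi_{-i}}(\varrho)-V^\pi_{i,1}(\varrho)\big],\qquad L=\max_iL_{\sigma_i},\qquad D=\max_i\prod_{j\neq i}A_j .
\]
Fix an NE $\pi^\star$, meaning $\NGap(\pi^\star)=0$, and $\tau\in(0,1]$. Let $C_\tau$ be the least $C$ such that
\[
\min\{d_h^{\pi_i,\pi^\star_{-i},P}(x),\tau\}\le C\,\dn_h(x)\qquad\text{for all }i,\ \pi_i,\ h,\ x\text{ and }P\in\U^{\sigma_i}(P^0).
\]
Thus $C_\tau\le C_1$, and $C_1$ is the unclipped unilateral coefficient.

\begin{theorem}[Upper bound for general-sum games]\label{thm:mup}
The estimator $\widehat\pi$ of Appendix~\ref{app:multi}, which uses $\varrho$ but not $\pi^\star$ or $\tau$, satisfies with probability at least $1-\delta$
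\[
\NGap(\widehat\pi)\le1710\,H\sqrt{C_\tau S(D+1/\tau)L\iota/K}.
\]
\end{theorem}

For two players and $\tau=1/(A+B)$, this is $\widetilde O(C_\tau H^3LS(A+B)/\varepsilon^2)$ transitions. Even at radius zero it saves a factor $SH$ over the two-player general-sum bound of \cite{cd2}. Taking $r_1=r$ and $r_2=1-r$ yields approximate \emph{mutual} robust best responses in an RTZMG, the equilibrium notion of \cite{blanchet,shi24}.

\begin{theorem}[Lower bounds for general-sum games]\label{thm:mlow}
In each setting below, for every $K$ and every estimator, there are a game, an NE and a product behavior policy with the stated properties. Every player has two actions.
\begin{enumerate}
\item[(a)] Let $S=2$, $m,H\ge2$, $\sigma_i=\sigma\in[1/H,1/2]$ for all $i$, and $C\ge16$. Then $C_1\le C$ and, with $D=2^{m-1}$,
\[
\E\NGap(\widehat\pi)\ge cHm^{-3}\min\{1,\sqrt{CDL/K}\}.
\]
\item[(b)] Let $m=H=2$, $S\ge5$ be odd, $\sigma_1,\sigma_2\le1/8$, and $C\ge32S\tau$. Then $C_\tau\le C$ and
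\[
\E\NGap(\widehat\pi)\ge c\min\{1,\sqrt{CS/(\tau K)}\}.
\]
\end{enumerate}
\end{theorem}

In its setting, part (a) matches Theorem~\ref{thm:mup} with $\tau=1$ up to a logarithm and a power of $m$. Without robustness, the leading term under unilateral coverage is polynomial in $m$ \cite{cd2}. The exponential cost is therefore caused by robustness.

\begin{remark}
The bound $\widetilde O(CH^5S\sum_iA_i/\varepsilon^2)$ is asserted in \cite[Theorem~4.5]{src}, for a coefficient that lets all players but one deviate. For two players with equal radii, that coefficient is $C_\tau$ with $\tau=1/(S(A_1+A_2))$. Part (b) contradicts the assertion when the coefficient refers to a given equilibrium. Indeed, take $\sigma_i=1/8$, $\tau=1/(4S)$, $C=8$, $K=S^4$ and $\delta=1/K$. Our instances have $d_{\min}\gtrsim S^{-2}$, so the burn-in condition holds for large $S$. The assertion would give expected gap $O(\sqrt{S\log S/K})$, whereas (b) gives $\Omega(S/\sqrt K)$.
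\end{remark}

\section{Conclusion}
Range clipping lets penalized value iteration inherit the span bound of the true robust values. This closes the horizon gap for offline RTZMGs and removes the burn-in. Some questions remain. The lower bound weakens as both radii approach one. The general-sum estimator is not computationally efficient, and its two terms are shown to be necessary separately rather than jointly in all parameters.

\appendix
\section{Preliminaries}\label{app:pre}
In this appendix $\Phi$ is one backup of radius $\sigma$, and $L$ stands for $L_\sigma$.

\subsection{Concentration of a backup}
We use the TV dual formula \cite{iyengar,shi23}: with $[V]_\alpha=\min\{V,\alpha\}$,
\begin{equation}\label{eq:dual}
\Phi_\sigma^\downarrow(p,V)=\max_{\min V\le\alpha\le\max V}\{p[V]_\alpha-\sigma(\alpha-\min V)\}.
\end{equation}
We also use \cite[Theorem~10]{mp}. It says that for $n\ge2$ i.i.d.\ variables in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2t/(n-1)}$ of the standard deviation, with probability at least $1-2e^{-t}$.

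For a sampled cell, abbreviate $n=n_h(x)$, $p=P^0_{h,x}$, $\widehat p=\widehat P_{h,x}$, $v^2=\Var_p(V)$ and $\widehat v=\widehat v_{h,x}(V)$. Consider the inequalities
\begin{equation}\label{eq:acc}
|\Phi(\widehat p,V)-\Phi(p,V)|\le v\sqrt{2t/n}+kLt/n,\qquad|\widehat v-v|\le kL\sqrt{t/n}.
\end{equation}
The cell is \emph{$t$-accurate for $V$} if they hold with $k=4$. Accuracy persists when $t$ increases.

\begin{lemma}\label{lem:conc}
Fix $V$ with $\spn(V)\le L$ and $t\ge1$. If $\widehat p$ comes from $n\in[2,K/8]$ i.i.d.\ draws from $p$, then \eqref{eq:acc} holds with $k=2$ with probability at least $1-Ke^{-t}$.
\end{lemma}
\begin{proof}
Since $\Phi^\uparrow_\sigma(p,V)=-\Phi^\downarrow_\sigma(p,-V)$, it suffices to treat $\Phi_\sigma^\downarrow$. By \eqref{eq:dual}, the error is at most $\sup_\alpha|(\widehat p-p)[V]_\alpha|$. Rounding $\alpha$ down to the grid $\min V+jL/n$, $0\le j\le n$, changes this quantity by at most $L/n$. The point $j=0$ contributes zero. Truncation does not increase variance, so Bernstein's inequality bounds all the other grid errors by $v\sqrt{2t/n}+2Lt/(3n)$, except with probability $2ne^{-t}$. The second inequality follows from \cite{mp} and $2/(n-1)\le4/n$. Finally, $2n+2\le K$.
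\end{proof}

Let $\xi=\oQ_h(x;V,t)-r_h(x)-\Phi(p,V)$, where $\spn(V)\le L$. An unsampled cell is regarded as accurate at every level. We have
\begin{align}
t\text{-accuracy}&\ \Longrightarrow\ \xi\ge0,\label{eq:opt}\\
w\text{-accuracy with }w\ge t&\ \Longrightarrow\ \xi\le3v\sqrt\kappa+20L\kappa,\qquad\kappa=\min\{1,w/n\}.\label{eq:surplus}
\end{align}
For \eqref{eq:opt}, note that $\hi(V)\ge\Phi(p,V)$, and that the error at a sampled cell is at most $\widehat v\sqrt{2t/n}+(4\sqrt2+4)Lt/n\le\beta_h(x;V,t)$. For \eqref{eq:surplus} with $\kappa<1$, the error plus the penalty is at most $2v\sqrt{2\kappa}+(14+4\sqrt2)L\kappa$. If $\kappa=1$, use $\xi\le1+\hi(V)-\lo(V)\le2L$.

\subsection{Range of the estimates and reflection}
Call $(V_h)$ an \emph{upper sequence with levels $t_h(x)$} if $V_{H+1}=0$ and each $V_h(s)$ is a convex combination of the numbers $\oQ_h(x;V_{h+1},t_h(x))$.

\begin{lemma}\label{lem:span}
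Every upper sequence satisfies $\spn(V_h)\le L$, $\min V_h\ge\min V_{h+1}$ and $V_1\le H$.
\end{lemma}
\begin{proof}
All these numbers lie in $[\lo(V_{h+1}),1+\hi(V_{h+1})]$. This gives the last two claims, as well as $\spn(V_h)\le1+(1-\sigma)\spn(V_{h+1})$. Hence $\spn(V_h)\le\sum_{k=0}^{H-1}(1-\sigma)^k\le L$.
\end{proof}

By \emph{reflection} we mean replacing $r$ by $1-r$, replacing $V_h$ by $H-h+1-V_h$, and reversing the direction of the backup. Reflection exchanges $\uQ$ with $\oQ$ and preserves penalties and accuracy. Each statement about upper estimates therefore has a counterpart for lower estimates.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
Fix $(h,x)$. Both counts are binomial with mean $\lambda=\lfloor K/2\rfloor\dn_h(x)\ge K\dn_h(x)/3$. We apply Chernoff bounds in two cases.

If $\lambda\ge8\iota$, each of the events $N^{\mathsf a}\le\lambda/2$, $N^{\mathsf m}\le\lambda/2$ and $N^{\mathsf a}\ge2\lambda$ has probability at most $e^{-\lambda/8}\le e^{-\iota}$. Outside them, $n_h(x)\le\lambda/2\le N^{\mathsf m}$.

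If $\lambda<8\iota$, then $\Prob(N^{\mathsf a}\ge48\iota)\le(e\lambda/(48\iota))^{48\iota}\le\frac{\lambda}{8\iota}e^{-\iota}$. Outside this event, $n_h(x)=0$.

In both cases the failure probability is at most $\frac{3\lambda}{8\iota}e^{-\iota}$. These sum to at most $KHe^{-\iota}\le\delta/2$. Suppose that no failure occurs. If $\lambda\ge96\iota$, then $N^{\mathsf a}\ge48\iota$ and $n_h(x)\ge N^{\mathsf a}/6\ge\lambda/12$. Otherwise $96t/\lambda\ge1$. In either case $\min\{1,t/n_h(x)\}\le96t/\lambda$, which gives \eqref{eq:count}.\qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
\subsection{Step 1: Removing the statistical dependence}\label{app:stack}
Attach to each $(h,x)$ an independent infinite stack of i.i.d.\ draws from $P^0_{h,x}$. Generate the main episodes by reading the next unused entry at each visit. This does not change the law of the data. For the analysis, define $\widehat P_{h,x}$ from the first $n_h(x)$ entries of its stack, whether or not they are read. This agrees with the algorithm unless it aborts.

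Condition on the auxiliary episodes. Then the $n_h(x)$ are fixed and the $\widehat P_{h,x}$ are independent. The vectors $\oV_{h+1}$ and $\uV_{h+1}$ depend only on stacks at steps after $h$, and Lemma~\ref{lem:span} bounds their spans. By Lemma~\ref{lem:conc}, all cells at every step $h$ are $\iota$-accurate for these two vectors, under the respective backups, except with probability $2HK^2e^{-\iota}=\delta/2$. We work on the intersection of this event with that of Lemma~\ref{lem:count}.

\subsection{Step 2: Propagating the error}
The next lemma is deterministic and holds for any number of players.

\begin{lemma}\label{lem:prop}
Let $\Phi$ have radius $\sigma$, and let $(V_h)$ be an upper sequence with levels $t_h(x)$. Suppose that each cell at step $h$ is $w_h(x)$-accurate for $V_{h+1}$, where $w_h(x)\ge t_h(x)$. Let $\pi$ be a Markov joint policy with
\[
V_h(s)\le\E_{\pi_h(s)}\oQ_h(x;V_{h+1},t_h(x))\qquad\text{for all }h,s.
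\]
Put $\kappa_h(x)=\min\{1,w_h(x)/n_h(x)\}$. Then some $P\in\U^\sigma(P^0)$ satisfies
\[
V_1(\varrho)-V_1^{\pi,\Phi}(\varrho)\le19\sqrt{HL_\sigma\Gamma},\qquad\Gamma=\sum_{h,x}d_h^{\pi,P}(x)\kappa_h(x).
\]
\end{lemma}
\begin{proof}
Write $L=L_\sigma$ and $V^\pi=V^{\pi,\Phi}$. If $\Phi=\Phi^\downarrow_\sigma$, let $P_{h,x}$ attain $\Phi(P^0_{h,x},V^\pi_{h+1})$. If $\Phi=\Phi_\sigma^\uparrow$, let it attain $\Phi(P^0_{h,x},V_{h+1})$. In both cases
\[
\Phi(P^0_{h,x},V_{h+1})\le P_{h,x}V_{h+1},\qquad\Phi(P^0_{h,x},V^\pi_{h+1})\ge P_{h,x}V^\pi_{h+1}.
\]
Let $v_h(x)^2=\Var_{P^0_{h,x}}(V_{h+1})$ and $e_h=3v_h\sqrt{\kappa_h}+20L\kappa_h$. By \eqref{eq:surplus},
\begin{equation}\label{eq:one}
V_h(s)\le\E_{\pi_h(s)}[r_h(x)+P_{h,x}V_{h+1}+e_h(x)].
\end{equation}
Let $\E$ without a subscript refer to the trajectory under $(\varrho,\pi,P)$. Subtracting the recursion for $V^\pi$ and iterating gives
\[
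V_1(\varrho)-V_1^\pi(\varrho)\le\mathcal E:=\sum_h\E\,e_h(x_h).
\]

We next bound the total variance. Put
\[
W_h=V_h-\min V_h,\qquad M_h(s)=\E_{\pi_h(s)}P_{h,x}W_{h+1},\qquad g_h(s)=1+\E_{\pi_h(s)}e_h(x).
\]
Lemma~\ref{lem:span} and \eqref{eq:one} give $W_h,M_h\in[0,L]$ and $W_h\le M_h+g_h$. Therefore $W_h^2-M_h^2\le2Lg_h$. By Jensen's inequality,
\[
\E_{\pi_h(s)}\Var_{P_{h,x}}(V_{h+1})\le\E_{\pi_h(s)}P_{h,x}W_{h+1}^2-M_h(s)^2\le\E_{\pi_h(s)}P_{h,x}W_{h+1}^2-W_h(s)^2+2Lg_h(s).
\]
The squares telescope along the trajectory, and $W_{H+1}=0$. Thus $\sum_h\E\Var_{P_{h,x_h}}(V_{h+1})\le2L(H+\mathcal E)$.

The function $(V_{h+1}-P_{h,x}V_{h+1})^2$ takes values in $[0,L^2]$, and the rows $P_{h,x}$ and $P^0_{h,x}$ are within TV distance $\sigma$. Hence
\[
v_h(x)^2\le P^0_{h,x}(V_{h+1}-P_{h,x}V_{h+1})^2\le\Var_{P_{h,x}}(V_{h+1})+\sigma L^2.
\]
Since $\sigma L\le1$, we obtain $\sum_h\E\,v_h(x_h)^2\le3HL+2L\mathcal E$. The Cauchy--Schwarz and AM--GM inequalities now give
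\[
\mathcal E\le3\sqrt{(3HL+2L\mathcal E)\Gamma}+20L\Gamma\le3\sqrt{3HL\Gamma}+\tfrac12\mathcal E+29L\Gamma .
\]
So $\mathcal E\le11\sqrt{HL\Gamma}+58L\Gamma$. The difference $V_1(\varrho)-V_1^\pi(\varrho)$ is also at most $H$, and $\min\{H,58L\Gamma\}\le8\sqrt{HL\Gamma}$. This proves the lemma.
\end{proof}

\subsection{Step 3: Applying concentrability}
By \eqref{eq:opt} and the choice of $\widehat\nu$,
\[
\oV_h(s)=\max_a\E_{\widehat\nu_h(s)}\oQ_h(x;\oV_{h+1},\iota)\ge\max_a\E_{\widehat\nu_h(s)}[r_h(x)+\Phi^+(P^0_{h,x},\oV_{h+1})].
\]
Backward induction gives $\oV_h\ge V_h^{\star,\widehat\nu,+}$.

Let $\mu_h(s)$ be a pure best response to $\nu_h^\star(s)$ in the same matrix. The game value $\oV_h(s)$ is at most the payoff of this pair. Lemma~\ref{lem:prop} therefore applies with $\pi=(\mu,\nu^\star)$ and $t_h=w_h=\iota$. It yields
\[
V_1^{\star,\widehat\nu,+}(\varrho)-V_1^{\star,\nu^\star,+}(\varrho)\le\oV_1(\varrho)-V_1^{\mu,\nu^\star,\Phi^+}(\varrho)\le19\sqrt{HL\Gamma}.
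\]
Because $\mu$ is deterministic, $d=d_h^{\mu,\nu^\star,P}$ is supported on at most $SB$ cells. By Definition~\ref{def:C},
\[
\sum_{x:d(x)>0}\frac{d(x)}{\dn_h(x)}\le\Cr\sum_{x:d(x)>0}\big(1+S(A+B)d(x)\big)\le2\Cr S(A+B).
\]
With \eqref{eq:count}, this gives $\Gamma\le576H\Cr S(A+B)\iota/K$. Since $19\cdot24=456$, the first term of \eqref{eq:gap} obeys the stated bound. Reflection and an exchange of the players give the same bound for the second term.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We use a standard testing fact. Suppose a uniform bit selects one of two data laws at TV distance at most $1/4$. Then every randomized guess of the bit errs with probability at least $3/8$. By Pinsker's inequality, KL divergence at most $1/8$ suffices.

\subsection{Step 1: A two-state comparison}
Consider a chain started in a \emph{bad} state with reward $0$. At step $h$ it moves from there to a \emph{good} state, with reward $1$, with probability $\alpha_h$. From the good state it returns with probability $\omega$. We call these the up-rate and the down-rate. Let $J(\alpha)$ be the expected reward over $H$ steps.

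\begin{lemma}\label{lem:chain}
If $0\le\alpha_h\le\alpha_h'$, $\alpha'_h+\omega\le\lambda\le\min\{1,2/L\}$ and $L\le H$, then
\[
J(\alpha')-J(\alpha)\ge\frac{\omega L}{4\lambda}\sum_{h\le H/2}(\alpha'_h-\alpha_h).
\]
\end{lemma}
\begin{proof}
Let $z_h$ be the probability of the bad state under $\alpha'$. Let $g_h$ be the good value minus the bad value under $\alpha$. Telescoping gives $J(\alpha')-J(\alpha)=\sum_hz_h(\alpha'_h-\alpha_h)g_{h+1}$. We have $z_1=1$ and $z_{h+1}\ge\omega+(1-\lambda)z_h$, so $z_h\ge\omega/\lambda$. Also $g_{H+1}=0$ and $g_h=1+(1-\alpha_h-\omega)g_{h+1}\ge0$. For $j=H-h\ge H/2$, it follows that
\[
g_{h+1}\ge\frac{1-(1-\lambda)^j}{\lambda}\ge\frac1{\lambda+1/j}\ge\frac L4.\qedhere
\]
\end{proof}

Our games reduce to such chains. They have one bad state $0$ and identical good states at which actions have no effect. Suppose $V$ equals $V(0)+g$ on all good states, with $g\ge0$. If the row $p$ gives them mass $y$, then
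\begin{equation}\label{eq:lump}
\Phi_\sigma^\downarrow(p,V)=V(0)+(y-\sigma)_+\,g,\qquad\Phi_\sigma^\uparrow(p,V)=V(0)+\min\{y+\sigma,1\}\,g .
\end{equation}
Both expressions increase with $y$. If each nominal up-rate plus the down-rate is at most one, induction shows that every robust value function has this form.

\subsection{Step 2: Constructing the hard instances}
By reflection and an exchange of the players, assume that $\sigma:=\sigma^-$ is the smaller radius. Put
\[
\tau=\frac1{S(A+B)},\quad\gamma=\frac{c_0}{2L},\quad\lambda=\sigma+2\gamma,\quad\eta=\frac{32\tau}{c_0C},\quad\Delta=\min\Big\{\frac\gamma2,\sqrt{\frac{\gamma}{32K\eta}}\Big\}.
\]
Then $\lambda\le\min\{1,2/L\}$, $\gamma/\lambda\ge c_0/4$ and $B\eta\le1/2$. Let $(p,q)=(\gamma,\sigma+\gamma)$ if $\Phi^-=\Phi^\uparrow_\sigma$, and $(p,q)=(\sigma+\gamma,\gamma)$ otherwise.

The instances are indexed by $\theta\in\{1,2\}^H$. State $0$ is bad, the other $S-1$ states are good, and $\varrho$ is the point mass at $0$. The nominal down-rate is $q$. The nominal up-rate at step $h$ is
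\[
p-\Delta\ind\{b=2,\ a\ne\theta_h\}.
\]
Whenever the successor is good, it is uniform over the good states.

Let $\mu^\star$ play $\theta_h$ and let $\nu^\star$ play $1$, at every state. By \eqref{eq:lump}, under either backup, all entries in row $\theta_h$ and column $1$ of each stage matrix are equal. So $(\mu^\star,\nu^\star)$ is a saddle point for both $\Phi^+$ and $\Phi^-$.

\paragraph{Dataset.}
Let $\varrho^{\mathsf n}$ give mass $1/2$ to state $0$ and spread the rest uniformly. The max-player's behavior is $\frac12\mathrm{Unif}\{1,2\}+\frac12\mathrm{Unif}(\mathcal A)$. At good states the min-player uses $\frac12\mathrm{Unif}\{1\}+\frac12\mathrm{Unif}(\mathcal B)$. At state $0$ it plays each $b\ne1$ with probability $\eta$.

\paragraph{Concentrability.}
Under the data law, the mass $y_h$ of either class of states satisfies $y_{h+1}\ge\gamma/2+(1-\lambda)y_h$. Hence $y_h\ge\gamma/(2\lambda)\ge c_0/8$. Unilateral deviations visit only cells with $b=1$ or $a=\theta_h$. For these cells,
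\[
\dn_h(s,a,1)\ge\frac{c_0}{32SA},\qquad\dn_h(s,\theta_h,b)\ge\frac{c_0}{64SB}\ \ (s\ne0),\qquad\dn_h(0,\theta_h,b)\ge\frac{c_0\eta}{32}\ \ (b\neq1).
\]
Each bound is at least $\tau/C$. Thus $\Cr\le C$.

\subsection{Step 3: Establishing the minimax bound}
By \eqref{eq:lump}, the backup $\Phi^-$ changes the up-rate to $q-\Delta\ind\{b=2,a\ne\theta_h\}$ and the down-rate to $p$. Let the opponent of $\widehat\mu$ always play $b=2$, and put $H_0=\lfloor H/2\rfloor\ge H/3$. Lemma~\ref{lem:chain} gives
\[
\Gap(\widehat\mu,\widehat\nu)\ge\frac{c_0L\Delta H_0}{16}\,Z,\qquad Z=\frac1{H_0}\sum_{h\le H_0}\big(1-\widehat\mu_h(\theta_h\,|\,0)\big)\in[0,1].
\]
Changing $\theta_h$ affects only step-$h$ transitions from state $0$ with $b=2$. An episode makes such a transition with probability at most $\eta$. The Bernoulli divergence obeys $\mathrm{kl}(y\|y')\le(y-y')^2/(y'(1-y'))$, and $y'(1-y')\ge\gamma/4$ for $y'\in\{p,p-\Delta\}$. The KL divergence between the two datasets is therefore at most $4K\eta\Delta^2/\gamma\le1/8$.

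For uniform $\theta$, the testing fact gives $\E Z\ge3/8$, and so $\Prob(Z>1/8)\ge1/4$. The latter then holds for some fixed $\theta$. Finally, $L\Delta\ge\frac{c_0}{46}\min\{1,\sqrt{CL/(K\tau)}\}$.\qed

\section{Multiplayer General-sum Markov Games}\label{app:multi}
\subsection{The estimator}
We must evaluate all policies at once, and a union bound over value vectors costs about $S\iota$. Paying this at every cell would introduce an extra factor $S$. We instead share it among the cells.

A \emph{budget} is an array $z=(z_h(x))$ of nonnegative integers with $\sum_xz_h(x)\le3S\iota$ for each $h$. Build the model of Section~\ref{sec:model}, and form $\oQ_i,\uQ_i$ from $r_i$ and $\Phi^\downarrow_{\sigma_i}$. For a product policy $\pi$, start from zero at step $H+1$ and define
\begin{align*}
\oV_{i,h}^{\pi,z}(s)&=\max_{a_i}\E_{\bm a_{-i}\sim\pi_{-i,h}(s)}\oQ_{i,h}\big(x;\oV_{i,h+1}^{\pi,z},\iota+z_h(x)\big),\\
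\uV_{i,h}^{\pi,z}(s)&=\E_{\bm a\sim\pi_h(s)}\uQ_{i,h}\big(x;\uV_{i,h+1}^{\pi,z},\iota+z_h(x)\big).
\end{align*}
The output $\widehat\pi$ minimizes
\[
G(\pi)=\max_i\Big[\max_z\oV_{i,1}^{\pi,z}(\varrho)-\min_z\uV_{i,1}^{\pi,z}(\varrho)\Big].
\]
There are finitely many budgets, so $G$ is continuous and a minimizer exists.

\subsection{Proof of Theorem~\ref{thm:mup}}
\paragraph{Step 1: Uniform accuracy.}
\begin{lemma}\label{lem:budget}
With probability at least $1-\delta/2$, the following holds for all $i,h$ and all $V$ with $\spn(V)\le L_{\sigma_i}$. There are integers $z(x)\ge0$ with sum at most $3S\iota$ such that each cell $x$ at step $h$ is $(\iota+z(x))$-accurate for $V$ under $\Phi^\downarrow_{\sigma_i}$.
\end{lemma}
\begin{proof}
Use the stacks and the conditioning of Appendix~\ref{app:stack}, and write $L=L_{\sigma_i}$. Fix $i,h$ and $V'\in\{0,L/K,\dots,L\}^S$. For a sampled cell, let $Z_x$ be the least integer $j\ge0$ such that \eqref{eq:acc} holds for $V'$ with $k=2$ and $t=\iota+j$. The $Z_x$ are independent, and Lemma~\ref{lem:conc} gives
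\[
\E\,2^{Z_x}=1+\sum_{j\ge0}2^j\,\Prob(Z_x>j)\le1+4Ke^{-\iota}.
\]
Hence $\E\,2^{\sum_xZ_x}\le\exp(4K^2e^{-\iota})\le e$, and $\Prob(\sum_xZ_x>3S\iota)\le e^{1-2S\iota}$. A union bound over the $mH(K+1)^S$ choices has total failure probability at most $mHe^{1-\iota}\le\delta/2$.

For a general $V$, subtract its minimum and round down to a grid vector $V'$. The signed backup error, $v$ and $\widehat v$ each change by at most $L/K$. Since $2\le n\le K$ and $t\ge1$, \eqref{eq:acc} for $V'$ with $k=2$ implies \eqref{eq:acc} for $V$ with $k=4$.
\end{proof}
We work on this event and that of Lemma~\ref{lem:count}.

\paragraph{Step 2: The surrogate dominates the gap.}
Fix $\pi$ and $i$. Choose $z_H,z_{H-1},\dots,z_1$ in turn, taking $z_h$ from Lemma~\ref{lem:budget} applied to $\oV^{\pi,z}_{i,h+1}$. This vector depends only on the choices already made, and Lemma~\ref{lem:span} bounds its span. By \eqref{eq:opt} and induction, $\oV_{i,1}^{\pi,z}\ge\max_{\pi_i'}V_{i,1}^{\pi_i',\pi_{-i}}$. By reflection, another budget gives $\uV_{i,1}^{\pi,z}\le V_{i,1}^\pi$. Therefore
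\[
\NGap(\widehat\pi)\le G(\widehat\pi)\le G(\pi^\star).
\]

\paragraph{Step 3: Bounding the surrogate at $\pi^\star$.}
Fix $i$ and any budget $z$. Let $z'$ be the budget that Lemma~\ref{lem:budget} supplies for the vectors $\oV^{\pi^\star,z}_{i,h+1}$. Let $\pi_i$ play the maximizing actions. Apply Lemma~\ref{lem:prop} to $(\pi_i,\pi^\star_{-i})$ with $w_h=\iota+z_h+z'_h$. Its occupancy $d$ at step $h$ is supported on at most $SD$ cells, so
\begin{align*}
\sum_{x:d(x)>0}\frac{d(x)w_h(x)}{\dn_h(x)}&\le C_\tau\sum_{x:d(x)>0}\Big(1+\frac{d(x)}\tau\Big)w_h(x)\\
&\le C_\tau\big[(SD+1/\tau)\iota+6S\iota(1+1/\tau)\big]\le7C_\tau S(D+1/\tau)\iota .
\end{align*}
This bound also holds for randomized $\pi_i$. Indeed, the left side is linear in $d$, and $d$ is a mixture of occupancies in which $\pi_{i,h}$ is deterministic. So the reflected argument applies to $\uV_i^{\pi^\star,z}$ with the policy $\pi^\star$ itself.

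In both cases \eqref{eq:count} gives $\Gamma\le\Gamma_0:=2016HC_\tau S(D+1/\tau)\iota/K$. Since $\pi^\star$ is an NE,
\[
\oV_{i,1}^{\pi^\star,z}(\varrho)\le V_{i,1}^{\pi^\star}(\varrho)+19\sqrt{HL\Gamma_0},\qquad\uV_{i,1}^{\pi^\star,z}(\varrho)\ge V_{i,1}^{\pi^\star}(\varrho)-19\sqrt{HL\Gamma_0}.
\]
Thus $G(\pi^\star)\le38\sqrt{HL\Gamma_0}$, and $38\sqrt{2016}<1710$.\qed

\subsection{Proof of Theorem~\ref{thm:mlow}(a)}
By \cite[Lemma~1]{cai}, there are symmetric laws $\Pi_+,\Pi_-$ on $[-1,1]$ with equal moments up to order $2m$, whose first absolute moments differ by $2\delta_{2m}$. Here $\delta_k$ is the error of best uniform approximation of $|u|$ on $[-1,1]$ in degree $k$, and $k\delta_k$ has a positive limit. By symmetry, we may write
\[
\E_{\Pi_\pm}u_+=\bar u\pm\zeta,\qquad\bar u\in[0,1/2],\qquad c/m\le\zeta\le1/2 .
\]
In this part $L=1/\sigma$. Set
\[
n=\Big\lceil\max\Big\{\frac{48K}{CD},\,mL\Big\}\Big\rceil,\qquad\chi=\frac{\zeta}{200\sqrt m},\qquad\Delta=\chi\sqrt{\sigma/n}\le\frac\sigma2 .
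\]

\paragraph{Step 1: The instances.}
There is one bad and one good state, and $\varrho$ is the point mass at the bad state. Player 1 earns $1$ in the good state. All other rewards are zero. The nominal down-rate is $\sigma/2$.

Independently for each $h$, draw a uniform sign $\theta_h$. Then draw i.i.d.\ $u_{h,\bm b}\sim\Pi_{\theta_h}$, one for each of the $D$ action profiles $\bm b$ of players $2,\dots,m$. Player 1 has a \emph{safe} action with nominal up-rate $\sigma+\Delta\bar u$ and a \emph{risky} action with nominal up-rate $\sigma+\Delta u_{h,\bm b}$. By \eqref{eq:lump}, the robust up-rates are $\Delta\bar u$ and $\Delta(u_{h,\bm b})_+$, and the robust down-rate is $3\sigma/2$.

The data start from the uniform law. Player 1 takes the risky action with probability $8/C\le1/2$, and the others play uniformly. The mass of either state satisfies $y_{h+1}\ge\sigma/2+(1-2\sigma)y_h$, so it stays at least $1/4$. Hence $\dn_h(x)\ge2/(CD)$. Let $\pi^\star$ consist of uniform play by the others and a best response by player 1. This is an NE, and every unilateral occupancy is at most $2/D$. Thus $C_1\le C$.

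Let $R_h\ge0$ be such that switching to the better action at step $h$ raises the robust up-rate under $\widehat\pi$ by $\Delta R_h$. Lemma~\ref{lem:chain} with $\lambda=2\sigma$ gives
\begin{equation}\label{eq:R}
\NGap(\widehat\pi)\ge\frac{3L\Delta}{16}\sum_{h\le H/2}R_h .
\end{equation}
We will show $\E R_h\ge\zeta/8$. Fix $h$ and drop it from the notation. Let $M$ be the probability that $\widehat\pi_1$ gives, at the bad state, to the safe action if $\theta=+1$ and to the risky action if $\theta=-1$. Then
\begin{equation}\label{eq:RM}
R\ge M\,\theta\sum_{\bm b}\widehat\pi_{-1}(\bm b)\big((u_{\bm b})_+-\bar u\big).
\end{equation}

\paragraph{Step 2: Reduction to $n$ samples per profile.}
Generate all $K$ episodes from stacks. Let $Y_{\bm b}\in\{0,1\}^n$ be the first $n$ entries of the stack at step $h$ for the bad state, the risky action and the profile $\bm b$. Let $\Omega$ collect all randomness other than $\theta$, the $u_{\bm b}$ and these $D$ stacks. It is independent of them.

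Let $\mathcal F$ be the event that each of these $D$ cells is visited at most $n$ times. It is determined by $\Omega$. Given the game, each count is binomial with mean at most $8K/(CD)\le n/6$. The Chernoff bound gives $\Prob(\mathcal F)\ge1-D2^{-n}\ge1/2$. Condition on a value of $\Omega$ in $\mathcal F$. Then $\widehat\pi$ is a function of $Y=(Y_{\bm b})$.

\paragraph{Step 3: The sign is hidden.}
Let $F_\pm$ be the law of one $Y_{\bm b}$ given $\theta=\pm1$, and let $F_0=\mathrm{Ber}(\sigma)^{\otimes n}$. By Cauchy--Schwarz,
\begin{align*}
\|F_+-F_-\|_1^2&\le\sum_y\frac{(F_+(y)-F_-(y))^2}{F_0(y)}\\
&=\sum_{j=0}^n\binom nj\Big(\frac{\Delta^2}{\sigma(1-\sigma)}\Big)^j\big(\E_{\Pi_+}u^j-\E_{\Pi_-}u^j\big)^2\le4\sum_{j>2m}(2\chi^2)^j\le4\cdot4^{-2m}.
\end{align*}
The equality comes from expanding $(1+\Delta^2uu'/(\sigma(1-\sigma)))^n$. The two laws of $Y$ are thus within TV distance $D4^{-m}\le1/4$. By the testing fact, $\E M\ge3/8$.

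\paragraph{Step 4: Choosing the profile does not help.}
Put $p(u)=\sigma+\Delta u$. On $[-1,1]$ we have $p(u)(1-p(u))\ge\sigma/3$. If $N_{\bm b}$ is the number of ones in $Y_{\bm b}$, the log-likelihood of $u$ has derivative $\Delta(N_{\bm b}-np(u))/(p(u)(1-p(u)))$. Its oscillation $o_{\bm b}$ over $[-1,1]$ therefore satisfies
\[
o_{\bm b}\le\frac{6\Delta}\sigma\big(|N_{\bm b}-np(u_{\bm b})|+2n\Delta\big).
\]
Given $(\theta,Y)$, the law of $u_{\bm b}$ has density at least $e^{-o_{\bm b}}$ with respect to $\Pi_\theta$. So the conditional mean of $(u_{\bm b})_+$ is within $o_{\bm b}$ of $\bar u+\theta\zeta$.

The expected maximum of $k$ centered binomials, each of variance at most $v$, is at most $\sqrt{2v\log k}+\frac13\log k$ \cite[Corollary~2.6]{blm}. Apply this given the $u_{\bm b}$, to both signs, with $k=2^m$ and $v=3n\sigma/2$. Since $n\sigma\ge m$, we get $\E\max_{\bm b}|N_{\bm b}-np(u_{\bm b})|\le2\sqrt{n\sigma m}$. Hence
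\[
\E\max_{\bm b}o_{\bm b}\le12\chi\sqrt m+12\chi^2\le\zeta/8 .
\]
Conditioning \eqref{eq:RM} on $(\theta,Y)$ now yields $\E R\ge\zeta\,\E M-\E\max_{\bm b}o_{\bm b}\ge\zeta/4$.

Since $R\ge0$ and $\Prob(\mathcal F)\ge1/2$, removing the conditioning on $\Omega$ gives $\E R_h\ge\zeta/8$. By \eqref{eq:R}, the average gap is at least
\[
\frac{HL\Delta\zeta}{128}=\frac{H\chi\zeta}{128}\sqrt{\frac Ln}\ \ge\ \frac{cH}{m^3}\min\Big\{1,\sqrt{\frac{CDL}K}\Big\}.
\]
Some instance attains at least the average.\qed

\subsection{Proof of Theorem~\ref{thm:mlow}(b)}
\paragraph{Step 1: The instances.}
Write $S=2M+3$. The states are $\bot,\top_+,\top_-$ and $(l,\pm)$ for $l\in[M]$. Both $\varrho$ and $\varrho^{\mathsf n}$ are the point mass at $\bot$. Put
\[
\eta=\frac{2\tau}C\le\frac1{16S},\qquad\Delta=\min\Big\{\frac12,\sqrt{\frac M{8K\eta}}\Big\}.
\]
For signs $\theta_0,\dots,\theta_M$, the first transition under actions $(a,b)\in\{1,2\}^2$ is
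\[
P(\bot)=\frac14,\qquad P(\top_\pm)=\frac{1\pm\Delta\theta_0\ind\{a=b=2\}}4,\qquad P(l,\pm)=\frac{1\mp\Delta\theta_l\ind\{a=2\}}{8M}.
\]
The second transition goes to $\bot$. At step 1, player 1 earns $\Delta/8$ if $a=2$. At step 2, player 1 earns $1$ at $\top_\pm$ and $\ind\{b=1\}$ at $(l,\pm)$, while player 2 earns $1$ at $\top_+$. All other rewards vanish.

Each player's step-2 value lies in $[0,1]$, equals $1$ at $\top_+$, and equals $0$ at $\bot$. Since $P(\top_+)\ge1/8\ge\sigma_i$, each first-step backup equals $PV-\sigma_i$.

Let $y_i$ be the probability that player $i$ takes action 2 at step 1. Let $w_l\in[-1,1]$ be the step-2 probability of $b=1$ at $(l,+)$ minus that at $(l,-)$. No player can change its own reward at step 2. The two best-response gains are therefore
\[
G_1=\frac\Delta8(1-y_1)\Big(1-\frac1M\sum_{l=1}^M\theta_lw_l\Big),\qquad G_2=\frac\Delta8\,y_1\big(1-\theta_0(2y_2-1)\big).
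\]
Thus $y_1=y_2=0$ and $w_l=\theta_l$ define an NE.

In the data, each player takes action 2 with probability $\eta$ at step 1 and plays uniformly at step 2. The three first-step cells reached by unilateral deviations have mass at least $\eta/2=\tau/C$. Every second-step cell has mass at least $1/(64M)\ge\tau/C$. Hence $C_\tau\le C$.

\paragraph{Step 2: Testing.}
We have $\log\frac{1+\Delta}{1-\Delta}\le3\Delta$. Flipping $\theta_l$, $l\ge1$, therefore gives KL divergence at most $3K\eta\Delta^2/(4M)$. Flipping $\theta_0$ gives at most $3K\eta^2\Delta^2/2$. Both are at most $1/8$. For uniform signs, Pinsker's inequality then gives $|\E\,\theta_lF|\le1/4$ for every $l\ge0$ and every statistic $F$ with $|F|\le1$. Consequently,
\[
\E\NGap(\widehat\pi)\ge\E\frac{G_1+G_2}2=\frac\Delta{16}\Big(1-\frac1M\sum_{l=1}^M\E\,\theta_l(1-y_1)w_l-\E\,\theta_0y_1(2y_2-1)\Big)\ge\frac\Delta{32}.
\]
Since $M\ge S/5$, this proves the claim for some choice of signs.\qed

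\end{document}
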